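\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tnorm}[1]{\ensuremath{|\!|\!|#1|\!|\!|}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

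\title{The far block without the sweep: deterministic certificates for the outer spectrum and the
mixing time of a sparse Markov matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral bounds with no probability of error for a Markov matrix of order $n$ with $m$
nonzero entries, assumed neither reversible nor normal. The general certificates in use apply the
matrix to a whole basis, at a cost of order $mn$. We show that for every fixed $\delta>0$ a
deterministic algorithm which reads the entries can work in $O(mn^{\delta})$ operations, losing a
constant factor $C$ in the rate. It counts exactly the eigenvalues outside a circle of fixed radius
$R<1$, provided boundedly many lie outside the circle of radius $R^{C}$ and the resolvent is
polynomially bounded on both circles. Given a stationary distribution $\pi$ bounded below by a power
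of $1/n$, it also encloses within the factor $C$ the mixing time at accuracy $1/n$, and the resolvent
norm in $\ell^2(\pi)$ at any point on or outside the unit circle, whenever these quantities are
polynomially bounded. The constant $C$ depends only on $\delta$ and on the polynomial bounds. It is
very large, and operations are counted in exact arithmetic.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

The leading eigenvalues of a sparse Markov matrix are cheap to find, and it is expensive to prove
that none has been missed. Such a proof needs an upper bound on the norm of what is left when the
computed directions are removed. An iteration started from a random vector gives that bound only with
high probability~\cite{KW}. To be certain, one starts the iteration from each of the $n$ coordinate
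vectors, and for a matrix with $m$ nonzero entries this sweep takes of the order of $mn$ operations.

Nisoli~\cite{Nisoli} has isolated the part this bound plays for a non-normal operator. He splits the
operator along a frame of $k$ vectors and proves that, once the far block on the complement is
bounded, an inequality for the $k\times k$ compression on a circle determines the number of
eigenvalues outside it. He also identifies two obstacles. The first is the cost. A deterministic
method that sees only products with vectors needs $n-k$ of them~\cite[Prop.~4.1]{Nisoli}, and the
cheap bound of Collatz for nonnegative matrices misses the cancellation that makes the far block
small~\cite[Rem.~4.2]{Nisoli}. The second is the size of the frame, which is governed by the singular
values: the far block has norm at least the $(2k+1)$-th of them~\cite[Prop.~5.2]{Nisoli}. For
instance, the Ulam matrix of the doubling map on $n=2^p$ equal cells has one nonzero eigenvalue and
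$n/2$ singular values equal to $1$, so at any radius below $1$ its frame needs at least $n/4$ columns.

We remove both obstacles for Markov matrices whose entries can be read, at the price of a constant
factor in the rate of decay. The factor $n$ in the cost becomes $n^\delta$, and the size of the frame
is governed by a number of eigenvalues. Positivity enters through a bound on the moduli of the
entries, which allows cancellation to be certified on smaller and smaller blocks without ever
sweeping a large one.

We write $\norm\cdot$ for the Euclidean norm and the operator norm it induces, $\abs M$ for the matrix
of the moduli of the entries of $M$, and $s_1\ge s_2\ge\dots$ for the singular values, continued by
zeros. The singular values of a square matrix in increasing order are $\sigma_1\le\sigma_2\le\dots$.
Inequalities between vectors are entrywise. Given $a\ge2$, a \emph{weight} is a positive vector $w$
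with $n^{-a}\le w_x^2\le1$. We put $W=\diag(w)$ and
\begin{equation}\label{eq:schur}
  \tnorm M=\max\Bigl\{\max_x\frac{(\abs Mw)_x}{w_x},\ \max_y\frac{(\abs M^{\top}w)_y}{w_y}\Bigr\}.
\end{equation}
This norm is submultiplicative, and $\norm M\le\tnorm M$ by Schur's test. If $P$ is row stochastic
with stationary distribution $\pi\ge n^{-a}$, then $w=\sqrt\pi$ is a weight, $A=WPW^{-1}$ represents
$P$ on $\ell^2(\pi)$, and $\tnorm A=1$. For a doubly stochastic matrix with the uniform distribution,
$A=P$.

\subsection{The certificate}\label{sec:intromain}

\begin{mainthm}
For $\delta>0$ and $a\ge2$ there are a constant $C$ and deterministic algorithms with the following
properties for all large $n$. In each part the matrix is real, of order $n$, and given by a list of
at most $m$ nonzero entries, where $m\ge n$; and $1\le k\le n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\abs P\one\le\one$ and $n^{-1/C}\le R\le1-1/n$. In $O\bigl(k^3mn^{\delta}/(1-R)\bigr)$
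  operations the algorithm either declines or returns the number of eigenvalues of $P$ in
  $\{\abs z>R\}$, counted with algebraic multiplicity. When it returns this number,
  \[
    \norm{(zI-P)^{-1}}\le n^{2a+8}\qquad\text{on }\abs z=R .
  \]
  It does not decline if, for some $0<r\le R^{C}$, the matrix $P$ has at most $k$ eigenvalues in
  $\{\abs z>r\}$ and $\norm{(zI-P)^{-1}}\le n^{a}$ on the circles $\abs z=r$ and $\abs z=R$.
\item Let a weight with $\tnorm A\le1$ be given, and let $z\in\C$, $\abs z\ge1$. In
  $O(k^2mn^{\delta})$ operations the algorithm returns $\underline\sigma\ge0$ with
  \[
    \underline\sigma\;\le\;\sigma_k(zI-A)\;\le\;C\underline\sigma+n^{-a}.
  \]
\item Let $P$ be row stochastic, let a stationary distribution $\pi\ge n^{-a}$ be given, and put
  \[
    \tmix=\inf\bigl\{t:\ \max_x\norm{P^t(x,\cdot)-\pi}_1\le1/n\bigr\}.
  \]
  In $O(mn^{\delta})$ operations the algorithm either returns $\bar t$ with
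  $\tmix\le\bar t\le C\,\tmix$, or reports correctly that $\tmix>n^{a}$.
\end{enumerate}
\end{mainthm}

In (i) a returned count is correct whether or not the last hypothesis holds, and neither $r$ nor a
stationary distribution is an input. The doubling matrix above has resolvent norm at most $2n$ for
$1/2\le\abs z\le1-1/n$, so it is covered with $k=1$, $a=2$, $r=1/2$ and $R=2^{-1/C}$.

Parts (ii) and (iii) make no assumption on the spectrum. With $k=1$, part (ii) encloses the reciprocal
of the resolvent norm. For a Markov chain, with $z=1$ and $k=2$, it encloses the second smallest
singular value of the generator, which in the reversible case is the spectral gap. In particular, a
graph of bounded degree whose spectral gap is bounded away from zero receives a proof of that fact in
$O(n^{1+\delta})$ operations.

The Main Theorem is proved in Section~\ref{sec:spectrum}.

\subsection{The inputs}\label{sec:introinputs}

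All three parts rest on the construction of a frame, Theorem~\ref{thm:frame}. If $\tnorm B\le1$ and
$s_{k+1}(B)$ is polynomially small, it finds $k$ directions off which $B$ is provably polynomially
small, with a worse exponent. The columns of $B$ are divided into about $b$ classes, a frame is found
recursively for the Gram matrix of each class, and the frames are joined and cut back to $k$
directions. Reassembling the classes loses a factor $b$ in the squared norm. But when every row is
shared evenly between the classes, the norm~\eqref{eq:schur} of each Gram matrix gains a factor $b$,
and the two cancel. With $b$ a small power of $n$ the recursion has bounded depth.

The Gram matrices must be kept sparse, and so must the powers $A^t$ to which the construction is
applied. Powers are needed because a non-normal chain may show no contraction for many steps.
Section~\ref{sec:powers} gives sparse approximations whose error stays polynomially small up to
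$t=n^a$. They are obtained by repeatedly deleting half of the entries and doubling the others, and
Section~\ref{sec:signs} chooses the half deterministically.

\subsection{Origin and reach}\label{sec:origin}

The question comes from computer-assisted proofs for transfer operators, which need a resolvent bound
on a contour and a count of eigenvalues for a large non-normal discretisation~\cite{BNT,Nisoli}. Our
statements concern that matrix and not the operator it discretises. They do not contradict the lower
bound of~\cite{Nisoli}, because the algorithms inspect the entries.

The result is asymptotic. For fixed $a$ the proof gives a constant $C$ that is doubly exponential in
$1/\delta$, and we make no claim of practical speed. An operation is an exact arithmetic operation, a
square root or a comparison, and we give no rounding analysis.

\subsection{Related work}\label{sec:related}

When a Lasota--Yorke inequality is known, the coarse-fine method~\cite{GMNP} transfers a bound from a
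small discretisation to a large one; no regularity of that kind is assumed here. Bhattacharjee et
al.~\cite{Universal} accelerate the deterministic power method on dense matrices by sparsifying them
first, at a cost that remains quadratic in $n$.

Chuzhoy et al.~\cite{CGLNPS} approximate the conductance of a graph deterministically within a power
of $\log n$ in time $O(m^{1+\delta})$. Through Cheeger's inequality this determines the gap of a
reversible chain up to a square and logarithmic factors, so it does not certify a constant gap. We use
their expander decomposition, and their recursion over parts of the vertex set is a precedent for
that of Section~\ref{sec:frame}. Kyng, Meierhans and Probst Gutenberg~\cite{KMP} solve directed
Laplacian systems deterministically in almost linear time; this applies the inverse to a vector,
which does not by itself bound its norm. We know of no published deterministic subquadratic algorithm
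for any of the three parts of the Main Theorem.

Section~\ref{sec:powers} follows the randomised algorithm of Ahmadinejad, Peebles, Pyne, Sidford and
Vadhan~\cite{APPSV} for sparsifying long directed walks. Lemma~\ref{lem:stable} is a form of their
theorem that singular value approximation survives products. The replacement of a square by expanders
is due to Rozenman and Vadhan~\cite{RV}, with a weighted version in~\cite{KLPSS}, and the repair of the
degrees is as in~\cite{Cohen}. The deterministic sparsifier of Li and Vaughn~\cite{LiVaughn} runs in
almost linear time on dense graphs, whereas our graphs are sparse, so Section~\ref{sec:signs} proves
the weaker statement we need. Signings of small norm were studied by Bilu and Linial~\cite{BL}. The
pairing of terms digit by digit in Proposition~\ref{prop:sign} is adapted from the algorithm of Blum,
Kalai and Wasserman~\cite{BKW} for learning parities.

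%=======================================================================
\section{The signs}\label{sec:signs}
%=======================================================================

From here on $\delta\in(0,1/2]$ and $a\ge2$ are fixed and $n$ is large in terms of them. The letters
$c,c',c''$ denote positive constants depending on the fixed parameters, which may change between
statements, and $\Ot$ hides powers of $\log n$. The constant in an exponent $O(\delta)$ is absolute,
so the Main Theorem follows on replacing $\delta$ by a fixed fraction of itself. Thresholds that
depend only on $n$, and roots of unity, are treated as given. In this section and the next,
\[
  K=\lceil n^{\delta}\rceil,\qquad D=K^2,\qquad L=\lceil2/\delta\rceil,\qquad
  h=\bigl\lfloor K^{4^{-L}}\bigr\rfloor ,
\]
so that $K^L\ge n^2$ and $h$ grows like a positive power of $n$.

\subsection{Polynomials in the signs}\label{sec:poly}

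The first lemma is the method of conditional expectations~\cite{Raghavan}.

\begin{lemma}\label{lem:balance}
Let $p_1,\dots,p_N$ be polynomials in signs $\varepsilon_i\in\{\pm1\}$. Suppose $p_x$ is a sum of at
most $D_x$ monomials, repetitions allowed, each the product of a nonempty set of signs, and that no
sign occurs in more than $\rho_x$ of them. In time linear in the total length of the monomials one can
choose the signs so that $\abs{p_x}\le2(\rho_xD_x\log2N)^{1/2}$ for every $x$.
\end{lemma}

\begin{proof}
If $D_x<4\rho_x\log2N$ the bound holds for all signs, and we disregard $p_x$. For the others put
$\theta_x=(\log2N)^{1/2}(\rho_xD_x)^{-1/2}\le1/(2\rho_x)$. Collect the monomials by their last sign,
$p_x=\sum_i\varepsilon_i\Delta_{xi}$. Then $\Delta_{xi}$ depends only on earlier signs,
$\abs{\Delta_{xi}}\le\rho_x$, and $\sum_i\Delta_{xi}^2\le\rho_xD_x$. The average of
\[
  \Phi_j=\sum_x\sum_{\pm}\prod_{i\le j}(1\pm\theta_x\varepsilon_i\Delta_{xi})
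\]
over $\varepsilon_j$ is $\Phi_{j-1}$. So the signs can be chosen in turn with $\Phi_j\le\Phi_0\le2N$,
each monomial being evaluated once. Every product is positive, and $\log(1+y)\ge y-y^2$ for
$\abs y\le1/2$. Hence $\theta_x\abs{p_x}-\theta_x^2\rho_xD_x\le\log2N$, which is the claim.
\end{proof}

\subsection{A signed graph of small norm}\label{sec:sign}

\begin{proposition}\label{prop:sign}
Let a bipartite graph have $\mu\le n^2$ edges and degrees at most $D$. In $\Ot(\mu K)$ operations one
can sign its edges so that the signed biadjacency matrix has norm at most $3D/h$, and the sum of the
signs at each vertex has modulus at most $3D/h$.
\end{proposition}

\begin{proof}
Name the non-isolated vertices on each side by strings of $L$ digits in base $K$. Before any sign is
chosen we build families $\mathcal E_0,\dots,\mathcal E_L$ of \emph{terms}. A term $e$ has a row
$x_e$, a column $y_e$ and a label $\ell_e$, which is a nonempty set of edges. Put
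$\varepsilon^{\ell}=\prod_{i\in\ell}\varepsilon_i$, and let $M_j$ be the matrix whose $(x,y)$ entry is
the sum of $\varepsilon^{\ell_e}$ over the terms of $\mathcal E_j$ with row $x$ and column $y$. Set
$D_0=D$, $\rho_0=1$ and
\[
  g_j=\rho_j\,h^{2^{j+1}},\qquad D_{j+1}=g_jD_j,\qquad \rho_{j+1}=2g_j\rho_j .
\]
Since $h\ge2$, induction gives $\log_h\rho_j\le(j+1)2^j-1$, and so
$\prod_{j<L}g_j\le\rho_L\le h^{4^L}\le K$. The family $\mathcal E_j$ will satisfy:
\begin{enumerate}[label=(\alph*),nosep]
\item the first $j$ digits of $x_e$ and $y_e$ agree, and $\abs{\ell_e}\le2^j$;
\item each row and each column carries at most $D_j$ terms;
\item each edge lies in the labels of at most $\rho_j$ terms.
\end{enumerate}
The terms of $\mathcal E_0$ are the edges, each labelled by itself.

Given $\mathcal E_j$, sort the terms of each row by the $(j+1)$-th digit of their column. Cut each of
these $K$ classes into groups of $g_j$ terms, with at most one smaller group. As $Kg_j\le D_j$, a row
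has at most $D_j/g_j+K\le2D_j/g_j$ groups. For every ordered pair $e,e'$ in one group with
$\ell_e\ne\ell_{e'}$, put into $\mathcal E_{j+1}$ a term with row $y_e$, column $y_{e'}$ and label the
symmetric difference of $\ell_e$ and $\ell_{e'}$. Property (a) is clear. Properties (b) and (c) hold
because a term is the first member of at most $g_j$ pairs and the second of at most $g_j$.

By (c), at most $\rho_j$ terms have the same label as a given term. The pairs with equal labels,
including $e=e'$, therefore form a nonnegative matrix with row and column sums at most $D_j\rho_j$.
For real $f$ and any signs, the Cauchy--Schwarz inequality over the groups $G$ of each row gives
\[
  \norm{M_jf}^2\le\frac{2D_j}{g_j}\sum_G\Bigl(\sum_{e\in G}\varepsilon^{\ell_e}f_{y_e}\Bigr)^2
  \le\frac{2D_j}{g_j}\bigl(\norm{M_{j+1}}+D_j\rho_j\bigr)\norm f^2 .
\]
With $\nu_j=\norm{M_j}/D_j$ this reads
\begin{equation}\label{eq:nu}
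  \nu_j^2\le2\nu_{j+1}+2h^{-2^{j+1}} .
\end{equation}

By (a) the matrix $M_L$ is diagonal. Apply Lemma~\ref{lem:balance} to its diagonal entries and to the
sums of the signs at the vertices, at most $3n^2$ polynomials. The vertex sums are at most
$2(D\log6n^2)^{1/2}\le3D/h$ in modulus. Since $\rho_L/D_L=2^L/D$ and $h^{2^L}\le D^{1/4}$,
\[
  \nu_L\le2\bigl(2^LD^{-1}\log6n^2\bigr)^{1/2}\le3h^{-2^L}.
\]
By~\eqref{eq:nu}, $\nu_{j+1}\le3h^{-2^{j+1}}$ implies $\nu_j\le3h^{-2^j}$, so $\nu_0\le3/h$. Every
family has at most $\mu K$ terms, with labels of bounded size, which gives the cost.
\end{proof}

\subsection{Thinning}\label{sec:thin}

For a nonnegative vector $p$ put $\norm f_{(p)}^2=\sum_xp_x\abs{f_x}^2$. A nonnegative matrix $F$ with
row sums $p$ and column sums $q$ satisfies $\abs{f^*Fg}\le\norm f_{(p)}\norm g_{(q)}$.

\begin{definition}\label{def:close}
Two nonnegative matrices $F,\widetilde F$ are \emph{$\eta$-close} if they have the same row sums $p$
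and the same column sums $q$, and
$\abs{f^*(\widetilde F-F)g}\le\eta\norm f_{(p)}\norm g_{(q)}$ for all complex $f,g$.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $F$ be the $0$--$1$ matrix of a bipartite graph with $\mu\le n^2$ edges and $\nu$ vertices, none
isolated. In $\Ot(\mu K)$ operations one can find a matrix that is $\Ot(1/h)$-close to $F$ and has
$\Ot(\nu D)$ nonzero entries.
\end{lemma}

\begin{proof}
We work in rounds $j=0,1,\dots$. At the start of round $j$ the active edges have weight $2^j$, and
initially all edges are active. While some vertex has between $1$ and $D-1$ active edges, freeze those
edges at their present weight; at most $\nu D$ are frozen in the round. Split each vertex with
$d\ge D$ remaining active edges into at most $2d/D$ copies of degree at most $D$, and sign the
resulting graph by Proposition~\ref{prop:sign}. Reversing all signs if necessary, at most half of the
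active edges are positive. Double their weight and delete the negative ones.

The matrix changes by $2^j$ times the signed matrix of the active edges. Let $p',q'$ be the row and
column sums before the change. Summing over the copies of a vertex shows that each of these sums
changes by a fraction at most $6/h$. Repeating the value of $f$ and $g$ on all copies of a vertex shows
that the bilinear form changes by at most $(6/h)\norm f_{(p')}\norm g_{(q')}$.

After $O(\log n)$ rounds no edge is active. The row and column sums are then within factors $1\pm\eta$
of the original $p,q$, with $\eta=O(h^{-1}\log n)$, and the form has changed by
$O(\eta)\norm f_{(p)}\norm g_{(q)}$. Divide the matrix by $1+\eta$. The rows and columns now have
nonnegative deficits, at most $2\eta p$ and $2\eta q$, with equal totals. Fill them greedily, each new
entry exhausting one row or one column. This adds at most $\nu$ entries, and the last two steps change
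the form by a further $O(\eta)\norm f_{(p)}\norm g_{(q)}$.
\end{proof}

%=======================================================================
\section{The sparse powers}\label{sec:powers}
%=======================================================================

A weight $w$ is now fixed. For a matrix indexed by a subset of $\{1,\dots,n\}$, the
norm~\eqref{eq:schur} is taken with the restriction of $w$.

\subsection{Blocks of rank one}\label{sec:rankone}

\begin{lemma}\label{lem:rankone}
Let $p,q$ be nonnegative vectors with the same sum $\alpha>0$ and with $\nu$ nonzero entries in all.
In $\Ot(\nu K)$ operations one can find a matrix that is $(1/h)$-close to $F=pq^{\top}/\alpha$ and has
$O(\nu K)$ nonzero entries.
\end{lemma}

\begin{proof}
Let $N=\lceil\sqrt\nu\,\rceil^2$. There is an explicit $8$-regular graph on $N$ vertices whose
nontrivial eigenvalues have modulus at most $5\sqrt2$~\cite{GG}, \cite[Thm.~8.2]{HLW}. A power of its
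normalised adjacency matrix is a doubly stochastic $Y$ with $\norm{Y-\one\one^{\top}/N}\le1/h$ and at
most $8h^{17}\le8K$ nonzero entries in a row.

Write $p=\sum_{i=1}^Np^{(i)}$, each $p^{(i)}\ge0$ having sum $\alpha/N$ and at most two nonzero
entries. To do so, pad the support of $p$ to $N$ entries, form a part from the smallest entry and a
portion of the largest, and continue with the other $N-1$ entries~\cite{Walker}. Do the same for $q$,
and put
\[
  \widetilde F=\frac N\alpha\sum_{i,j}Y_{ij}\,p^{(i)}(q^{(j)})^{\top}.
\]
Its row and column sums are $p$ and $q$, and replacing $Y$ by $\one\one^{\top}/N$ gives $F$. The claim
follows from $\sum_i\abs{f^*p^{(i)}}^2\le(\alpha/N)\norm f_{(p)}^2$ and the same bound for $g$.
\end{proof}

\subsection{Errors that do not accumulate}\label{sec:stable}

Put $\Dir_F(f,g)=\sum_{x,y}F_{xy}\abs{f_x-g_y}^2$ and
$V_p(f)=\min_{\lambda\in\C}\norm{f-\lambda\one}_{(p)}^2$. We call a nonnegative $F$, with row sums $p$
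and column sums $q$, \emph{$\gamma$-connected} if
\[
  \Dir_F(f,g)\ge\gamma\bigl(V_p(f)+V_q(g)\bigr)\qquad\text{for all }f,g .
\]
A nonnegative matrix of rank one is $1$-connected, by expanding the square. By Cheeger's
inequality~\cite[Ch.~2]{Chung}, the matrix of a bipartite graph of conductance $\phi$ is
$(\phi^2/2)$-connected.

\begin{lemma}\label{lem:stable}
Let $A,\widetilde A$ be nonnegative square matrices with $\tnorm A\le1$. Suppose
$WAW=\sum_iF_i$ and $W\widetilde AW=\sum_i\widetilde F_i$, where each $F_i$ is $\gamma$-connected and
$\eta$-close to $\widetilde F_i$, with $0<\eta\le\gamma/2$. Then
$\norm{\widetilde A^{\,t}-A^t}\le2\eta/\gamma$ for every $t\ge1$.
\end{lemma}

\begin{proof}
Let $p_i,q_i$ be the row and column sums of $F_i$. The difference $\widetilde F_i-F_i$ annihilates
constants on both sides, so
\[
  \abs{f^*(\widetilde F_i-F_i)g}\le\eta\,V_{p_i}(f)^{1/2}V_{q_i}(g)^{1/2}.
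\]
Since $\Dir_{\widetilde F_i}-\Dir_{F_i}=-2\operatorname{Re}f^*(\widetilde F_i-F_i)g$, the matrix
$\widetilde F_i$ is $(\gamma/2)$-connected.

Let $\xi=Wg$ and $\zeta=Wf$. The row and column sums of $F=WAW$ are at most $w_x^2$, so
\[
  \gamma\sum_iV_{q_i}(g)\le\Dir_F(W^{-1}A\xi,g)\le\norm{A\xi}^2+\norm\xi^2-2\norm{A\xi}^2
  =\norm\xi^2-\norm{A\xi}^2 .
\]
In the same way $(\gamma/2)\sum_iV_{p_i}(f)\le\norm\zeta^2-\norm{\widetilde A^*\zeta}^2$. Summing over
$i$,
\[
  \abs{\zeta^*(\widetilde A-A)\xi}\le\frac{2\eta}\gamma
  \bigl(\norm\zeta^2-\norm{\widetilde A^*\zeta}^2\bigr)^{1/2}
  \bigl(\norm\xi^2-\norm{A\xi}^2\bigr)^{1/2}.
\]
Apply this to each term of
$\widetilde A^{\,t}-A^t=\sum_{j<t}\widetilde A^{\,t-1-j}(\widetilde A-A)A^j$ and use the
Cauchy--Schwarz inequality in $j$. The two resulting sums telescope, to at most $\norm\zeta^2$ and
$\norm\xi^2$.
\end{proof}

\subsection{Products}\label{sec:products}

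\begin{theorem}[{\cite[\S6.1]{CGLNPS}}]\label{thm:decomp}
For fixed $\delta>0$ there is a deterministic algorithm that, given a graph with $\mu$ edges,
partitions its vertices in time $O(\mu^{1+\delta})$ so that at most half of the edges join different
parts, and every part with more than one vertex induces a graph of conductance at least
$\Omega\bigl((\log2\mu)^{-C'}\bigr)$, where $C'$ depends only on $\delta$.
\end{theorem}

\begin{proposition}\label{prop:product}
Let $X,Y$ be nonnegative matrices with $\mu$ nonzero entries in all, whose product is square, of order
$N\le n$, with $\tnorm{XY}\le1$. In $(\mu+N)n^{O(\delta)}$ operations one can find a nonnegative $Z$
with at most $Nn^{O(\delta)}$ nonzero entries such that
\[
  Zw\le XYw,\qquad Z^{\top}w\le(XY)^{\top}w,\qquad
  \norm{Z^t-(XY)^t}\le n^{-c}\quad\text{for }1\le t\le n^a .
\]
\end{proposition}

\begin{proof}
The matrix $WXYW$ is a sum of nonnegative matrices of rank one, given by the columns of $X$ and the
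rows of $Y$. Replace each of them by Lemma~\ref{lem:rankone} and call the sum $WZ_1W$. It has
$O(\mu K)$ nonzero entries, and by Lemma~\ref{lem:stable} every power of $Z_1$ is within $2/h$ of that
of $XY$.

The entries of $WZ_1W$ are at most $1$. Round them down to multiples of $2^{-J}$, with
$J=\lceil(2a+2)\log_2n\rceil$, and call the result $WZ_2W$. Then $\norm{Z_1-Z_2}\le n^{-a-1}$. Both
matrices are contractions, so their powers up to $n^a$ differ by at most $1/n$.

Expand $WZ_2W=\sum_{j=0}^J2^{-j}F_j$, where $F_j$ is the $0$--$1$ matrix of a bipartite graph. Apply
Theorem~\ref{thm:decomp} to that graph, then to the edges between the parts, and so on. After
$O(\log n)$ rounds its edges are divided into subgraphs that are $\gamma$-connected with
$1/\gamma=\Ot(1)$. Over all $j$, a vertex belongs to $O(\log^2n)$ of these subgraphs. Thin each of
them by Lemma~\ref{lem:thin}, and let $WZW$ be the sum of the results with the weights $2^{-j}$. It has
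$\Ot(ND)$ nonzero entries, and by Lemma~\ref{lem:stable} every power of $Z$ is within $\Ot(1/h)$ of
that of $Z_2$. The first and third steps preserve row and column sums, and the second does not
increase them.
\end{proof}

\begin{corollary}\label{cor:complex}
Let $X,Y$ be as in Proposition~\ref{prop:product}, except that they are complex and satisfy
$\tnorm{\,\abs X\abs Y\,}\le1$. With the same bounds on the cost and on the number of entries, one can
find $Z$ with $\tnorm Z\le1$ and $\norm{Z-XY}\le n^{-c}$.
\end{corollary}

\begin{proof}
Let $c'\le\delta$ be an exponent valid in Proposition~\ref{prop:product}, let $q=\lceil n^{c'/3}\rceil$
and $\omega=e^{2\pi i/q}$. Rounding the arguments of the entries replaces $X$ by $\sum_{i<q}\omega^iX_i$
with $X_i\ge0$ and $\sum X_i=\abs X$, and similarly for $Y$. The product changes entrywise by at most
$(2\pi/q)\abs X\abs Y$. Let $Z_{ij}$ be the output of the proposition for $X_i,Y_j$, and put
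$Z=\sum\omega^{i+j}Z_{ij}$. Then $\abs Zw\le\abs X\abs Yw\le w$, and the same holds for the transpose.
The error is at most $2\pi/q+q^2n^{-c'}$.
\end{proof}

\begin{corollary}\label{cor:powers}
Let $A$ be real, of order $n$, with at most $m$ nonzero entries, $m\ge n$, and $\tnorm A\le1$. In
$mn^{O(\delta)}$ operations one can find, for all $i$ with $2^i\le n^a$, matrices $A_i$ with
$n^{1+O(\delta)}$ nonzero entries, $\tnorm{A_i}\le1$ and $\norm{A_i-A^{2^i}}\le n^{-c}$.
\end{corollary}

\begin{proof}
Suppose first that $A\ge0$. Apply Proposition~\ref{prop:product}, with error $n^{-c'}$, to $A,I$ to
obtain $A_0$, and to $A_{j-1},A_{j-1}$ to obtain $A_j$. Consecutive members of the sequence
$A^{2^i},A_0^{2^i},A_1^{2^{i-1}},\dots,A_i$ differ by at most $n^{-c'}$, and there are $O(\log n)$ of
them.

In general write $A=A_+-A_-$ with $A_\pm\ge0$ and $A_++A_-=\abs A$. Apply the first case to
$\widehat A=\bigl(\begin{smallmatrix}A_+&A_-\\A_-&A_+\end{smallmatrix}\bigr)$ with the weight $(w,w)$.
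The isometry $E=2^{-1/2}\bigl(\begin{smallmatrix}I\\-I\end{smallmatrix}\bigr)$ satisfies
$E^*\widehat A^{\,t}E=A^t$, and the map $Z\mapsto E^*ZE$ increases neither $\norm\cdot$ nor
$\tnorm\cdot$.
\end{proof}

%=======================================================================
\section{The frame}\label{sec:frame}
%=======================================================================

For a subspace $\Qs$, given by an orthonormal basis $Q$, we write $P_\perp=I-QQ^*$.

\begin{theorem}\label{thm:frame}
For every $\tau>0$ there are $c>0$ and a deterministic algorithm with the following property. Let $B$
be complex, of order $n$, with $\mu$ nonzero entries and $\tnorm B\le1$, and let $k\ge0$. In
$(k+1)^2(\mu+n)n^{O(\delta)}$ operations the algorithm either declines or returns a subspace $\Qs$ with
\[
  \dim\Qs\le k,\qquad\norm{BP_\perp}\le n^{-c}.
\]
It does not decline if $s_{k+1}(B)\le n^{-\tau}$.
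\end{theorem}

\begin{proof}
Decreasing $\tau$ strengthens the statement. So we may assume $\tau\le\delta$ and that the error of
Corollary~\ref{cor:complex} is at most $\eta/2$, where $\eta=n^{-\tau}$. Put
\[
  b=\lfloor\eta^{-1/4}\rfloor,\qquad\beta_j=9\,\eta^{2^{-j}} .
\]
We define by induction on $j$ a procedure for a matrix $B$ with $\tnorm B\le1$, indexed by a set $I$ of
at most $b^j$ elements. It declines or returns $\Qs\subseteq\C^I$ with $\dim\Qs\le k$ and
$\norm{BP_\perp}\le\beta_j$, and it does not decline if $s_{k+1}(B)\le\eta$. The theorem is the case
$j=\lceil\log n/\log b\rceil$, which is bounded in terms of $\tau$. For $j=0$ only Step~5 below is
run, with $\Ss=\C^I$.

\emph{Step 1: long columns.} Let $I_0$ be the set of columns of $B$ of norm greater than $2\eta$, and
decline if $\abs{I_0}>k\eta^{-2}$. If $s_{k+1}(B)\le\eta$, the squared Frobenius norm of these columns
lies between $4\eta^2\abs{I_0}$ and $k+\eta^2\abs{I_0}$, so the procedure does not decline here.

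\emph{Step 2: heavy entries.} Write the remaining columns as $B'+B''$, where $B''$ holds the entries
with $\abs{B_{xy}}w_y>w_x/b^2$ and $B'$ the others. A row of $B''$ has at most $b^2$ nonzero entries
and a column has norm at most $2\eta$. Hence
\begin{equation}\label{eq:heavy}
  \norm{B''f}^2\le b^2\sum_{x,y}\abs{B''_{xy}}^2\abs{f_y}^2\le4b^2\eta^2\norm f^2 .
\end{equation}

\emph{Step 3: classes.} We divide $I\setminus I_0$ into at most $2b$ classes $J$, each of at most
$b^{j-1}$ elements, with
\begin{equation}\label{eq:even}
  \sum_{y\in J}\abs{B'_{xy}}w_y\le\frac{2w_x}b\qquad\text{for all }x\text{ and }J .
\end{equation}
The numbers $\alpha_{xy}=b^2\abs{B'_{xy}}w_y/w_x$ lie in $[0,1]$ and have row sums at most $b^2$.
Colour the columns one at a time with $b$ colours so that
\[
  \sum_x\sum_{i=1}^b\ \prod_{y\text{ of colour }i}(1+\alpha_{xy})
  \prod_{y\text{ not yet coloured}}(1+\alpha_{xy}/b)
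\]
does not increase. This is possible because its average over the colour of the next column is its
present value. It starts at no more than $nbe^b$, and $1+\alpha\ge2^\alpha$ on $[0,1]$. So at the end
the sum of the $\alpha_{xy}$ over one colour in one row is at most $\log_2(nbe^b)\le2b$, which
is~\eqref{eq:even}. Cutting the colours into pieces of $b^{j-1}$ elements, with at most one smaller
piece each, gives at most $2b$ classes.

\emph{Step 4: recursion.} Let $X_J$ be the columns of $B'$ in $J$ and $H_J=(b/2)X_J^*X_J$.
By~\eqref{eq:even} and $\abs B^{\top}w\le w$,
\[
  \tnorm{\,(b/2)\abs{X_J}^{\top}\abs{X_J}\,}\le1 .
\]
Corollary~\ref{cor:complex} therefore gives a sparse $B_J$ with $\tnorm{B_J}\le1$ and
$\norm{B_J-H_J}\le\eta/2$. Run the procedure on every $B_J$, and decline if one of these runs declines.
If $s_{k+1}(B)\le\eta$, then $s_{k+1}(X_J)\le3b\eta$ by~\eqref{eq:heavy}, and
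\[
  s_{k+1}(B_J)\le\tfrac92b^3\eta^2+\eta/2\le\eta ,
\]
so none of them declines. Let $\Qs_J$ be the subspaces returned, and put
$\Ss=\C^{I_0}\oplus\bigoplus_J\Qs_J$.

If $f\perp\Ss$, then $f$ vanishes on $I_0$ and its restrictions $f_J$ satisfy
\[
  \tfrac b2\norm{X_Jf_J}^2=f_J^*H_Jf_J\le(\beta_{j-1}+\eta/2)\norm{f_J}^2\le2\beta_{j-1}\norm{f_J}^2 .
\]
Thus $\norm{B'f}^2\le2b\sum_J\norm{X_Jf_J}^2\le8\beta_{j-1}\norm f^2$. With~\eqref{eq:heavy},
\begin{equation}\label{eq:far}
  \norm{Bf}\le\bigl((8\beta_{j-1})^{1/2}+2b\eta\bigr)\norm f\qquad\text{for }f\perp\Ss .
\end{equation}

\emph{Step 5: cutting back.} Diagonalise the Hermitian form $\eta^2\norm f^2-\norm{Bf}^2$ on $\Ss$ by a
congruence, and decline if it has more than $k$ negative squares. By the minimax principle this
happens only if $s_{k+1}(B)>\eta$. Otherwise the other vectors of the diagonalising basis span a
subspace $\Ts$, of codimension at most $k$ in $\Ss$, on which $\norm{Bf}\le\eta\norm f$. Return
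$\Qs=\Ss\ominus\Ts$. For $j=0$ this gives $\norm{BP_\perp}\le\eta\le\beta_0$. For $j\ge1$ we have
$\Qs^\perp=\Ts\oplus\Ss^\perp$, and~\eqref{eq:far} gives
\[
  \norm{BP_\perp}\le\eta+(8\beta_{j-1})^{1/2}+2b\eta\le3\beta_{j-1}^{1/2}=\beta_j ,
\]
because $\eta+2b\eta\le3\eta^{3/4}$ and $\beta_{j-1}\ge\eta$. This bound holds whenever the procedure
returns, with no assumption on $s_{k+1}(B)$.

It remains to count operations. At each level of the recursion the index sets are disjoint, so below
the top level the matrices have $n^{1+O(\delta)}$ nonzero entries in all. Apart from the recursive
calls, Steps~1--4 cost $n^{O(\delta)}$ per entry and per index. In Step~5 the dimension $d$ of $\Ss$ is
at most $\abs I$ and at most $k\eta^{-2}+2bk\le kn^{O(\delta)}$. That step takes $d$ products with $B$
and $O(\abs Id^2)$ further operations. The number of levels is bounded.
\end{proof}

\begin{corollary}\label{cor:frame}
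Let $A$ be as in Corollary~\ref{cor:powers}, let $t\le n^a$ be a power of two, and let $k\ge1$. In
$k^2mn^{O(\delta)}$ operations a deterministic algorithm either declines or returns $\Qs$ with
$\dim\Qs\le k$ and $\norm{A^tP_\perp}\le n^{-c}$. It does not decline if $s_{k+1}(A^t)\le n^{-1/4}$.
\end{corollary}

\begin{proof}
Let $B$ be the approximation of $A^t$ given by Corollary~\ref{cor:powers}, with error at most
$n^{-c'}$, where $c'\le1/4$. Apply Theorem~\ref{thm:frame} to $B$ with $\tau=c'/2$.
\end{proof}

%=======================================================================
\section{The certified spectrum}\label{sec:spectrum}
%=======================================================================

\subsection{The count}\label{sec:count}

We use the following case of the reverse Ritz inclusion.

\begin{theorem}[{\cite[Main Theorem]{Nisoli}}]\label{thm:ritz}
Let $M=\bigl(\begin{smallmatrix}G&G_{12}\\G_{21}&G_{22}\end{smallmatrix}\bigr)$ in an orthonormal basis,
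with $\norm{G_{12}}\le1$ and $\norm{G_{21}},\norm{G_{22}}\le\bar g<\rho$. Put
$\sigma(\zeta)=\sigma_1(G-\zeta I)$, and suppose $\sigma(\zeta)(\rho-\bar g)>\bar g$ whenever
$\abs\zeta=\rho$. Then $M$ has as many eigenvalues as $G$ in $\{\abs\zeta>\rho\}$, with algebraic
multiplicity, and on the circle
\[
  \norm{(\zeta I-M)^{-1}}\le\frac{\sigma(\zeta)+\rho+1}{\sigma(\zeta)(\rho-\bar g)-\bar g}.
\]
\end{theorem}

\begin{proof}[Proof of part \textup{(i)} of the Main Theorem]
We first find a weight. Let $J\ge0$ be the least integer with $nR^{J+1}\le1$, and put
$v=\sum_{j=0}^JR^j(\abs P^{\top})^j\one$. The entries of each $(\abs P^{\top})^j\one$ sum to at most
$n$, so $R\abs P^{\top}v\le v$ and $1\le v_x\le n^2$. Then $w=\sqrt v/n$ is a weight,
$A=R\,WPW^{-1}$ satisfies $\tnorm A\le1$, and
\begin{equation}\label{eq:similar}
  n^{-1}\norm{(zI-P)^{-1}}\le\norm{(RzI-A)^{-1}}\le n^2\norm{(zI-P)^{-1}} .
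\end{equation}

Let $c\le1$ be the exponent of Corollary~\ref{cor:frame} and let $C\ge16(a+3)/c$. Let $t$ be the
largest power of two with $R^t\ge n^{-c/8}$, which exists because $R\ge n^{-1/C}$. Then
$R^t<n^{-c/16}$ and $t\le(\log n)/(1-R)\le n\log n$. Run the algorithm of Corollary~\ref{cor:frame},
and decline if it declines. Otherwise put
\[
  B=A^t,\qquad E=BP_\perp,\qquad\ell=\lceil(2a+6)/c\rceil,\qquad M=B^\ell,\qquad
  \bar g=n^{-c\ell},\qquad\rho=R^{2\ell t}.
\]
Let $V$ be an orthonormal basis of the span of the columns of $BQ,\dots,B^\ell Q$, taking one arbitrary
unit vector if that span is zero. Since
\[
  M-E^\ell=\sum_{j=0}^{\ell-1}B^{j+1}QQ^*E^{\ell-1-j}
\]
has its range in that of $V$, we have $\norm{(I-VV^*)M}\le\bar g$. So the splitting of $M$ along $V$,
with $G=V^*MV$, has blocks bounded as in Theorem~\ref{thm:ritz}. Moreover $\rho\ge n^{-c\ell/4}$ and
$2a+6\le c\ell\le2a+7$, which give
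\begin{equation}\label{eq:sizes}
  \bar g\le\rho^2n^{-a-3},\qquad\rho^{-2}\le n^{a+7/2}.
\end{equation}
The algorithm forms $G$ and tests whether
\begin{equation}\label{eq:test}
  \sigma(\zeta)>\theta:=\tfrac12\rho\,n^{-a-2}\qquad\text{for all }\abs\zeta=\rho .
\end{equation}
If not, it declines. If so, it returns the number of eigenvalues of $G$ in $\{\abs\zeta>\rho\}$.

\emph{Correctness.} By~\eqref{eq:sizes}, $\bar g\le\rho/2$ and $\bar g\le\theta\rho/4$. So
\eqref{eq:test} gives $\sigma(\zeta)(\rho-\bar g)-\bar g\ge\theta\rho/4$, and Theorem~\ref{thm:ritz}
applies. The eigenvalues of $M$ are the numbers $(R\lambda)^{\ell t}$, with $\lambda$ an eigenvalue of
$P$, so the number returned is the one required. Since $\sigma(\zeta)\le2$, the same theorem gives
$\norm{(\zeta I-M)^{-1}}\le16/(\theta\rho)$. For $\abs u=R^2$,
\[
  (uI-A)^{-1}=\sum_{j<\ell t}u^{\ell t-1-j}A^j\,(u^{\ell t}I-M)^{-1}.
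\]
With~\eqref{eq:similar} and~\eqref{eq:sizes}, this bounds $\norm{(zI-P)^{-1}}$ on $\abs z=R$ by
$32\,\ell t\,n^{a+3}\rho^{-2}\le n^{2a+8}$.

\emph{Success.} Assume the last hypothesis of (i). By~\eqref{eq:similar} the resolvent of $A$ is at
most $n^{a+2}$ in norm on the circles of radii $Rr$ and $R^2$. The matrix $A^t$ differs by one of rank
at most $k$ from $\frac1{2\pi i}\oint_{\abs u=Rr}u^t(uI-A)^{-1}\,du$. Hence
\[
  s_{k+1}(A^t)\le n^{a+2}R^{Ct}\le n^{a+2-Cc/16}\le1/n ,
\]
and Corollary~\ref{cor:frame} returns a frame. For $\abs\zeta=\rho$, partial fractions give
\[
  (\zeta I-M)^{-1}=\frac1{\ell t\,\zeta}\sum_{u^{\ell t}=\zeta}u\,(uI-A)^{-1},
\]
of norm at most $n^{a+2}/\rho$. Therefore
$\sigma(\zeta)\ge\sigma_1(M-\zeta I)-\bar g\ge2\theta-\bar g>\theta$, and the test passes.

\emph{Cost.} The weight, $V$ and $G$ take $O\bigl(k(\log n)/(1-R)\bigr)$ products with vectors and
$O(nk^2)$ further operations, and $G$ has order $O(k)$. Condition~\eqref{eq:test} holds exactly when
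$(G-\zeta I)^*(G-\zeta I)-\theta^2I$ is positive definite at one point of the circle and its
determinant, a trigonometric polynomial of degree $O(k)$, has no zero there. That polynomial and the
characteristic polynomial of $G$ are found by interpolation in $O(k^4)$ operations. Sturm sequences
then decide the test and count the roots outside the circle~\cite[Ch.~6]{Henrici}. As $k\le n\le m$,
the total is within the bound stated.
\end{proof}

\subsection{The resolvent on and outside the unit circle}\label{sec:circle}

\begin{proof}[Proof of part \textup{(ii)} of the Main Theorem]
We use the preceding sections with $a+1$ in place of $a$. Suppose first that $\abs z=1$, and put
$U=\bar zA$ and $\sigma=\sigma_k(I-U)=\sigma_k(zI-A)$. For a power of two $t$ let
\[
  S_t=\frac1t\sum_{j<t}U^j=\prod_{2^i<t}\frac{I+U^{2^i}}2 .
\]
We claim that
\begin{equation}\label{eq:cesaro}
  1-\frac{t\sigma}2\;\le\;s_k(S_t)\;\le\;\frac2{t\sigma}.
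\end{equation}
On a subspace of dimension $k$ we have $\norm{Uf-f}\le\sigma\norm f$, hence
$\norm{U^jf-f}\le j\sigma\norm f$, which gives the first inequality. For the second let $\sigma>0$. On a
subspace of codimension $k-1$ we have $\norm{(I-U)f}\ge\sigma\norm f$, and its image under $I-U$ has the
same codimension. The identity $S_t(I-U)=(I-U^t)/t$ bounds $S_t$ on that image by $2/(t\sigma)$.

Let $q$ be the least power of two with $q\ge\log_2n$, and $B_t=(S_t^*S_t)^q$, so that
$s_k(B_t)=s_k(S_t)^{2q}$. In the product for $S_t$ replace $A^{2^i}$ by the matrix $A_i$ of
Corollary~\ref{cor:powers}; every factor still has $\tnorm\cdot\le1$. Then $B_t$ is approximated by a
product of $O(\log^2n)$ such factors and their adjoints, and we multiply them one at a time by
Corollary~\ref{cor:complex}. All the matrices are contractions, so the errors add. We obtain a sparse
$\widetilde B_t$ with $\tnorm{\widetilde B_t}\le1$ and $\norm{\widetilde B_t-B_t}\le n^{-c}$, where we
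may take $c\le1$.

Apply Theorem~\ref{thm:frame} to $\widetilde B_t$, with $k-1$ in place of $k$ and $\tau=c/2$. If
$\sigma\ge4/t$, then $s_k(B_t)\le n^{-2}$ by~\eqref{eq:cesaro}, and the algorithm does not decline. If
it does not decline, then $s_k(B_t)\le n^{-c'}$, so $s_k(S_t)\le2^{-c'/4}$, and~\eqref{eq:cesaro} gives
$\sigma\ge c''/t$.

Try $t=2,4,8,\dots$ up to $n^{a+1}$, and return $\underline\sigma=c''/t$ at the first success. Then
$\sigma\le8/t$, because either the algorithm declined at $t/2$, or $t=2$ and $\sigma\le2$. If there is
no success, $\sigma<8n^{-a-1}\le n^{-a}$, and we return $0$.

For $\abs z>1$ let $u=z/\abs z$. Since $\operatorname{Re}\,(uf)^*(uI-A)f\ge0$, we have
\[
  \norm{(zI-A)f}^2\ge(\abs z-1)^2\norm f^2+\norm{(uI-A)f}^2 .
\]
So $\sigma_k(zI-A)$ lies between the larger of $\abs z-1$ and $\sigma_k(uI-A)$, and their sum. Return
the larger of $\abs z-1$ and the bound found at $u$.
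\end{proof}

\subsection{The mixing time}\label{sec:mixing}

\begin{proof}[Proof of part \textup{(iii)} of the Main Theorem]
Let $w=\sqrt\pi$ and $A=WPW^{-1}$. The unit vector $w$ is fixed by $A$ and by $A^*$, so
$s_2(A^t)=\norm{A^t-ww^{\top}}$. Put $E_t=P^t-\one\pi^{\top}=W^{-1}(A^t-ww^{\top})W$.

For $t\ge\tmix$ we have $\sum_y\abs{(E_t)_{xy}}\le1/n$ and $\sum_x\pi_x\abs{(E_t)_{xy}}\le2\pi_y$.
Schur's test gives $s_2(A^t)\le(2/n)^{1/2}\le n^{-1/4}$. Run the algorithm of Corollary~\ref{cor:frame},
with $k=1$ and $a+1$ in place of $a$, for $t=1,2,4,\dots$ up to $n^{a+1}$. If it always declines, then
$\tmix>n^a$.

Otherwise its first success is at some $t<2\tmix$, and there $s_2(A^t)\le n^{-c}$. For every $j\ge1$,
the Cauchy--Schwarz inequality gives
\[
  \sum_y\abs{(E_{jt})_{xy}}\le w_x^{-1}\norm{(A^t-ww^{\top})^j}\le n^{a/2-cj}.
\]
Return $\bar t=jt$ with $j=\lceil(1+a/2)/c\rceil$. Then $\tmix\le\bar t\le2j\,\tmix$.
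\end{proof}

%=======================================================================
\section{Discussion}\label{sec:discussion}
%=======================================================================

Two recursions determine the constants. That of Proposition~\ref{prop:sign} takes a square root at
each of $O(1/\delta)$ levels, so the sparse products have error $n^{-c}$ with $c=2^{-O(1/\delta)}$. That
of Theorem~\ref{thm:frame} takes a square root at each of $O(1/c)$ levels. Neither has been optimised,
and we do not know whether $C$ can be made polynomial in $1/\delta$.

The loss of a constant in the exponent is the main limitation. In part (i) it does not affect the
count, which is exact, but it makes the cost depend on the eigenvalues outside the radius $R^C$, and
these may be many more than those outside $R$. Removing the loss from Theorem~\ref{thm:frame} would say
something about dense matrices. If $M$ has entries of modulus at most one, then $\tnorm{M/n}\le1$ for
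the constant weight. With $c$ close to $\tau=1/2$, one could therefore certify in about $n^2$ operations
that a dense matrix of norm $\sqrt n$ has norm at most $n^{1/2+\varepsilon}$. We know of no
deterministic way of doing so at that cost.

For a general sparse matrix the method compares the norm with~\eqref{eq:schur}, and it certifies
cancellation only when there is a polynomial amount of it, in the matrix or in one of its powers.
Whether the norm of every sparse matrix can be certified within a factor $1+\varepsilon$ in
subquadratic time is not decided here.

%=======================================================================
\end{document}
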